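# Hierarchical Supervisory Control under Partial Observation: The Complexity of Nonconflictingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komenda and Masopust showed that the supremal normal sublanguage of a high-level specification can be computed on an abstraction of the plant if the plant is modified observation consistent and the result is nonconflicting with the plant. The second hypothesis is usually secured for all specifications at once by the observer property. This property is verifiable in polynomial time, but under partial observation it is stronger than needed. We determine the cost of the weakest condition that secures the hypothesis for all specifications. For nonblocking deterministic plants with $n$ states, the condition can be verified in time $2^{O(2^n/\sqrt n)}$, up to a factor polynomial in the number of events. No algorithm verifies it in time $2^{o(2^n/\sqrt n)}$, and its verification is 2ExpTime-complete. The lower bounds hold for a fixed alphabet, even if all observable events are high-level events and the abstraction hides a single transition. Whenever all observable events are high-level events, the condition is also necessary and sufficient for the supremal normal sublanguages of the two levels to agree for all specifications.

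## I. Introduction

Hierarchical supervisory control synthesizes a supervisor for an abstraction of a discrete-event system and applies it to the original plant. The approach goes back to Zhong and Wonham [1]. Wong and Wonham [2] identified the *observer property*, under which a supervisor that is nonblocking for the abstraction is nonblocking for the plant. Schmidt and Breindl [3] combined it with local control consistency to obtain maximal permissiveness.

For partially observed systems, Boutin et al. [4] introduced observation consistency and local observation consistency. Komenda and Masopust [5] then proved that the supremal normal sublanguages of the two levels agree under two hypotheses: the plant is *modified observation consistent* (MOC), and the high-level solution is *nonconflicting* with the plant.

Later work on verification has concerned the consistency conditions. Miao et al. [6] showed that MOC is undecidable and found a PSpace-complete subclass, and Masopust [7] studied the complexity of local observation consistency. In applications, MOC is obtained without verification by choosing the abstraction so that (i) every observable event is a high-level event, or (ii) every high-level event is observable [5].

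We ask how far the treatment of the second hypothesis can be improved. In case (ii), the observer property is exactly what makes the hypothesis hold for all specifications, and it can be verified in polynomial time [8]. In case (i), the observer property rejects plants for which hierarchical synthesis always succeeds (Example 3). We call the exact condition *nonblocking consistency* (NBC, Definition 4). In case (i), NBC is equivalent to the agreement of the two levels for all specifications (Lemma 5).

For nonblocking deterministic plants with $n$ states, we show that the time complexity of verifying NBC is

$$2^{\Theta(2^n/\sqrt n)}.$$

The upper bound holds for all choices of observable and high-level events, with a factor polynomial in the size of the alphabet (Theorem 10). The lower bound and 2ExpTime-hardness hold in case (i), for a fixed alphabet and a single hidden transition (Theorem 13). They need no complexity-theoretic assumption. Synthesis on the low-level plant takes only exponential time [9]. Hence, in the worst case, deciding whether an abstraction is sound for all specifications is exponentially more expensive than synthesizing without it.

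To the best of our knowledge, the complexity of NBC has not been determined before. The closest lower bound we know is due to Chatterjee and Doyen [10], who proved 2ExpTime-completeness of three-player games with nested partial observation; see also Peterson and Reif [11]. We follow them in simulating an alternating machine whose transcript is checked by hidden choices. In their games, the objective is part of the input. Our input contains no specification, and the reduction must therefore exclude conflicts caused by *any* specification when the machine rejects. To obtain the exact rate, it may also spend only a constant number of states beyond the length of a tape address.

The quantification over specifications complicates the upper bound as well. A conflict involves two nested sets of states, and tracking such pairs directly puts $3^n$ into the exponent. We show that some conflict has a certificate built from families of single sets (Lemma 9), and we count these certificates by a theorem of Alekseev [12].

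## II. Preliminaries and Definitions

We use the standard notation of supervisory control [9]. The prefix closure of a language $U$ is $\overline U$, and its *residual* by a string $z$ is $z^{-1}U=\{y\mid zy\in U\}$. An *extension* of $z$ is a string with prefix $z$, possibly $z$ itself. A *projection* erases the events outside a given alphabet, and $\|$ denotes parallel composition. Languages $U$ and $V$ are *nonconflicting* if $\overline{U\|V}=\overline U\,\|\,\overline V$.

A *plant* is a deterministic finite automaton (DFA) $G=(X,\Sigma,\delta,x_0,X_m)$ with a partial transition function. We write $n=|X|$, and we denote the generated and marked languages by $L$ and $L_m$. All plants are *nonblocking*, that is, $\overline{L_m}=L$.

Let $M$ be prefix-closed, and let $R$ be a projection. A language $H\subseteq M$ is *normal* with respect to $M$ and $R$ if $\overline H=R^{-1}R(\overline H)\cap M$. Equivalently, $\overline H=R^{-1}(N)\cap M$ for some language $N$. The supremal normal sublanguage of $K$ is denoted by $\operatorname{supN}(K,M,R)$.

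Time is measured on deterministic multitape Turing machines. We put $S(n)=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$ and use three known results.

- **(F1)** An $n$-element set has $2^{(1+o(1))S(n)}$ union-closed families of subsets [12], [13].
- **(F2)** Every language decidable in time $2^{O(S(n))}$ is accepted by an alternating Turing machine in space $O(S(n))$ [14].
- **(F3)** Some language is decidable in time $2^{3S(n)}$ but not in time $O(2^{S(n)})$, by the time hierarchy theorem [15].

## III. Hierarchical Supervisory Control

Let $\Sigma_o,\Sigma_{hi}\subseteq\Sigma$ be the observable and the high-level events, and let $C=\Sigma_o\cap\Sigma_{hi}$. We consider the projections $P\colon\Sigma^*\to\Sigma_o^*$, $Q\colon\Sigma^*\to\Sigma_{hi}^*$, and $P_{hi}\colon\Sigma_{hi}^*\to C^*$.

A *specification* is any language $K\subseteq Q(L_m)$. As in [5], supervisors may mark. Normality of a high-level language always refers to $Q(L)$ and $P_{hi}$, and we write $K^\uparrow=\operatorname{supN}(K,Q(L),P_{hi})$.

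The language $L$ is MOC if, whenever $s\in L$ and $t'\in Q(L)$ satisfy $P_{hi}(Q(s))=P_{hi}(t')$, some $s'\in L$ satisfies $Q(s')=t'$ and $P(s')=P(s)$.

**Theorem 1** (Komenda and Masopust [5, Theorems 13 and 16]). *If $L$ is MOC, and $K^\uparrow$ and $L_m$ are nonconflicting, then*

$$\operatorname{supN}(K\|L_m,L,P)=K^\uparrow\|L_m. \tag{1}$$

*Each of the inclusions $\Sigma_o\subseteq\Sigma_{hi}$ and $\Sigma_{hi}\subseteq\Sigma_o$ implies MOC.*

MOC is a property of the plant, whereas the other hypothesis depends on $K$. An abstraction that is to be reused should satisfy it for every $K$.

**Problem 2.** Given $G$, $\Sigma_o$, and $\Sigma_{hi}$, decide whether $K^\uparrow$ and $L_m$ are nonconflicting for every specification $K$. ⋄

We say that $H\subseteq Q(L_m)$ *blocks* a string $s\in L$ if $Q(s)\in\overline H$ and no extension of $s$ belongs to $H\|L_m$. Thus, $H$ and $L_m$ are nonconflicting if and only if $H$ blocks no string.

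The projection $Q$ is an *$L_m$-observer* if, whenever $s\in L$ and $t\in Q(L_m)$ extends $Q(s)$, some extension of $s$ in $L_m$ is projected to $t$. In this case no language blocks a string, and the answer to Problem 2 is positive. The converse fails.

**Example 3.** Let $L_m=\{a,hb\}$, $\Sigma_{hi}=\{a,b\}$, and $\Sigma_o=\{a\}$. The strings $s=h$ and $t=a$ violate the observer property. However, $b$ is unobservable, and so the normal sublanguages of $Q(L_m)$ are $\emptyset$, $\{b\}$, and $\{a,b\}$. None of them blocks a string. By Theorem 1, equality (1) holds for every specification. ⋄

## IV. Nonblocking Consistency

The languages $K^\uparrow$ are precisely the normal sublanguages of $Q(L_m)$. Problem 2 therefore asks for the following property.

**Definition 4.** A plant $G$ is *nonblocking consistent* (NBC) with respect to $\Sigma_o$ and $\Sigma_{hi}$ if every normal language $H\subseteq Q(L_m)$ is nonconflicting with $L_m$. ⋄

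If all observable events are high-level events, no weaker condition yields (1) for all specifications.

**Lemma 5.** *Let $\Sigma_o\subseteq\Sigma_{hi}$. Then (1) holds for $K$ if and only if $K^\uparrow$ and $L_m$ are nonconflicting. In particular, (1) holds for all specifications if and only if $G$ is NBC.*

*Proof.* Sufficiency is Theorem 1. Assume (1), so that $K^\uparrow\|L_m$ is normal, and let $s'\in L$ satisfy $Q(s')\in\overline{K^\uparrow}$. Since $K^\uparrow\subseteq Q(L_m)$, some string of $K^\uparrow\|L_m$ has a prefix $s$ with $Q(s)=Q(s')$. As $P=P_{hi}Q$, we have $P(s)=P(s')$, and normality gives $s'\in\overline{K^\uparrow\|L_m}$. ∎

We now remove the specification from the definition. For $A\subseteq X$ and $z,t\in\Sigma_{hi}^*$, let

$$Az=\{\delta(x,s)\mid x\in A,\ Q(s)=z\},\qquad X(t)=\{x_0\}t.$$

Then $(Az)z'=A(zz')$ and $(A\cup B)z=Az\cup Bz$. A set is *marked* if it meets $X_m$. We have $t\in Q(L)$ if and only if $X(t)\ne\emptyset$, and $t\in Q(L_m)$ if and only if $X(t)$ is marked.

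A *tree* is a nonempty prefix-closed language. A tree $N\subseteq C^*$ *allows* $z\in\Sigma_{hi}^*$ if $P_{hi}(z)\in N$, and we then put $N_z=P_{hi}(z)^{-1}N$. Let

$$L_N(A)=\{z\mid N\text{ allows }z\text{ and }Az\text{ is marked}\}.$$

Then $L_N(A\cup B)=L_N(A)\cup L_N(B)$, and $L_{N_z}(Az)=z^{-1}L_N(A)$ for every allowed $z$.

The tree $N$ *serves* $A$ if every allowed $z$ with $Az\neq\emptyset$ belongs to $\overline{L_N(A)}$. The family $\mathcal F_N$ of served sets is union-closed, and $A\in\mathcal F_N$ implies $Az\in\mathcal F_{N_z}$ for every allowed $z$.

For languages $U$ and $V$, we write $U\prec V$ if $U\subseteq V$ and $U\subseteq\overline{V\setminus U}$. Intuitively, $U$ can be removed from $V$ without changing the prefix closure. This relation has the following properties.

- **(P1)** If $U'\subseteq U\prec V$, then $U'\prec V$.
- **(P2)** If $U\prec V$, then $z^{-1}U\prec z^{-1}V$.
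- **(P3)** We have $\emptyset\prec\emptyset$, and $\emptyset\ne U\prec V$ implies $U\ne V$.
- **(P4)** If $U_1\prec V_1$ and $U_2\prec V_2$ with $U_1,U_2$ prefix-closed, then $U_1\cup U_2\prec V_1\cup V_2$.

The first three are immediate. For (P4), take a string of $U_1\cup U_2$. If it is in $U_1$, extend it into $V_1\setminus U_1$. If the resulting string is in $U_2$, extend it into $V_2\setminus U_2$. The second step cannot return to the prefix-closed language $U_1$.

**Definition 6.** A *witness* is a triple $(t,B,N)$, where $t\in Q(L)$, $\emptyset\ne B\subseteq X(t)$, and $N\subseteq C^*$ is a tree, such that

1. $N$ serves $X(t')$ whenever $P_{hi}(t')=P_{hi}(t)$, and
2. $L_N(B)\prec L_N(X(t))$. ⋄

Intuitively, $N$ describes the supervisor after the observation of $t$. The supervisor keeps the abstraction nonblocking without using any marked continuation of $B$.

If $(t,B,N)$ is a witness and $z\in\overline{L_N(B)}$, then its *shift* $(tz,Bz,N_z)$ is a witness as well. Indeed, $Bz\neq\emptyset$, and the second condition follows from (P2). The first holds because every string with the observation of $tz$ splits into two strings with the observations of $t$ and $z$.

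**Theorem 7.** *A plant is NBC if and only if it has no witness.*

*Proof.* Let a normal language $H$ block $s$. Put $t=Q(s)$, $B=\{\delta(x_0,s)\}$, and $N=P_{hi}(t)^{-1}P_{hi}(\overline H)$. Suppose that $P_{hi}(t')=P_{hi}(t)$, that $N$ allows $z$, and that $X(t')z\ne\emptyset$. By normality, $t'z$ has an extension $t'zz'\in H$, and hence $zz'\in L_N(X(t'))$. This proves the first condition. For $t'=t$, we also have $zz'\notin L_N(B)$, because $s$ is blocked. Applying this to $z\in L_N(B)$ proves the second condition.

Conversely, let $(t,B,N)$ be a witness, and let $w=P_{hi}(t)$. Define the tree $N^+=(C^*\setminus wC^*)\cup wN$ and the languages

$$H^+=Q(L_m)\cap P_{hi}^{-1}(N^+),\qquad H=H^+\setminus tL_N(B).$$

Consider $r\in Q(L)$ with $P_{hi}(r)\in N^+$. If $P_{hi}(r)\in wN$, then $r$ extends into $H^+$ by the first condition. Otherwise, extend $r$ into $Q(L_m)$, which is possible because $G$ is nonblocking. Either this extension is in $H^+$, or it passes through an extension of $r$ with observation $w$, to which the previous case applies.

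By the second condition, every string of $tL_N(B)$ extends into $H$. Hence $\overline H=Q(L)\cap P_{hi}^{-1}(N^+)$, so $H$ is normal and $t\in\overline H$.

Choose $s$ with $Q(s)=t$ and $\delta(x_0,s)\in B$. If $su\in H\|L_m$, then $Q(u)\in L_N(B)$, contrary to the definition of $H$. Thus, $H$ blocks $s$. ∎

## V. Complexity of NBC

### A. The Upper Bound

A witness gives rise to a set of pairs $(X(t)z,Bz)$ for every observation. There may be too many such sets to enumerate within the desired time. We therefore enclose them in sets of two special forms.

**Definition 8.** A *label* is a set $\Lambda\subseteq 2^X\times2^X$ of one of the forms

$$\Lambda=(\mathcal F\times\{\emptyset\})\cup\{(A,B)\mid A\in\mathcal U,\ B\notin\mathcal V\}, \tag{2}$$

$$\Lambda=\{(A,B)\mid A\in\mathcal F,\ B\subseteq D,\ A\setminus D\in\mathcal U_x\text{ for all }x\in B\}. \tag{3}$$

Here $\mathcal F,\mathcal U,\mathcal V\subseteq2^X$ are union-closed, $D\subseteq X$, and $\mathcal U_x\subseteq2^{X\setminus D}$ is union-closed for every $x\in D$. ⋄

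There are $2^{O(2^n/\sqrt n)}$ labels. For form (2), this follows directly from (F1). For form (3) with $|D|=j$, the logarithm of the number of choices of the families $\mathcal U_x$ is at most a constant multiple of

$$\frac{j\,2^{n-j}}{\sqrt{n-j+1}}\le\frac{j\sqrt{j+1}}{2^j}\cdot\frac{2^n}{\sqrt{n+1}}=O(2^n/\sqrt n).$$

We write $\Lambda z=\{(Az,Bz)\mid(A,B)\in\Lambda\}$. The next lemma shows that labels suffice for a suitably chosen witness.

**Lemma 9.** *If $G$ has a witness, then there are a witness $(t,B_0,N_0)$ and an assignment of a label $\Lambda(N)$ to every tree $N\subseteq C^*$ such that*

- *(a) $\Lambda(N)z\subseteq\Lambda(N_z)$ whenever $N$ allows $z$;*
- *(b) $L_N(A)\not\subseteq L_N(B)$ whenever $(A,B)\in\Lambda(N)$ and $A\ne\emptyset$;*
- *(c) $(X(t),B_0)\in\Lambda(N_0)$ and $\mathcal F_{N_0}\times\{\emptyset\}\subseteq\Lambda(N_0)$.*

*Proof.* Define the *depth* $d_N(A)$ as the supremum of all $k\ge0$ for which there are sets $A_1,\dots,A_k\subseteq X$ with

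$$L_N(A)\prec L_N(A_1)\prec\dots\prec L_N(A_k).$$

Define $\bar d_N(A)$ in the same way, with every language replaced by its prefix closure. By (P1)–(P3), both functions have the following properties, which we state for $d$.

- **(D1)** If $L_N(A)\subseteq L_N(B)$, then $d_N(A)\ge d_N(B)$.
- **(D2)** If $N$ allows $z$, then $d_{N_z}(Az)\ge d_N(A)$.
- **(D3)** If $L_N(A)\ne\emptyset$, then $d_N(A)<2^n$. Otherwise, $d_N(A)=\infty$.

Call a witness $(t,B,N)$ *persistent* if $\overline{L_N(B)}=\overline{L_N(X(t))}$. Shifts of persistent witnesses are persistent. In every witness, $X(t)$ is nonempty and served, so both of its depths are below $2^n$.

*Case 1: There is a persistent witness.* Choose a persistent witness $(t,B_0,N_0)$ with the maximal value of $k=d_{N_0}(X(t))$. For a tree $N$, let

$$\mathcal U_N=\{A\mid d_{N_z}(Az)\le k\text{ for all allowed }z\text{ with }Az\ne\emptyset\},$$

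$$\mathcal V_N=\{B\mid d_N(B)\le k\}.$$

Both families are union-closed by (D1). Let $\Lambda(N)$ be the label (2) formed from $\mathcal F_N$, $\mathcal U_N$, and $\mathcal V_N$.

Property (a) follows from the definitions of $\mathcal F_N$ and $\mathcal U_N$ and from (D2).

For (b), a nonempty set $A\in\mathcal F_N$ has $L_N(A)\neq\emptyset=L_N(\emptyset)$. If $\emptyset\ne A\in\mathcal U_N$ and $B\notin\mathcal V_N$, then $d_N(A)\le k<d_N(B)$, and (D1) applies.

For (c), let $N_0$ allow $z$, and let $X(t)z\ne\emptyset$. Since $X(t)$ is served and the witness is persistent, $z\in\overline{L_{N_0}(B_0)}$. The shift by $z$ is a persistent witness, so the depth of $X(t)z$ is at most $k$ by maximality. Hence $X(t)\in\mathcal U_{N_0}$. Finally, $L_{N_0}(B_0)\prec L_{N_0}(X(t))$ gives $d_{N_0}(B_0)>k$.

*Case 2: There is no persistent witness.* Let $(t,B,N)$ be any witness, and let $z\in\overline{L_N(B)}$. The shift by $z$ is not persistent, so $z$ has an extension in $\overline{L_N(X(t))}\setminus\overline{L_N(B)}$. Hence

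$$\overline{L_N(B)}\prec\overline{L_N(X(t))}. \tag{4}$$

Among the witnesses $(t,B_0,N_0)$ with $L_{N_0}(B_0)\ne\emptyset$, choose one with the maximal value of $k=\bar d_{N_0}(X(t))$. If there is none, choose any witness and put $k=0$. By (4) and maximality in the former situation, and by (D3) in the latter,

$$\bar d_{N_0}(B_0)>k,\qquad \bar d_{(N_0)_z}(X(t)z)\le k\ \text{ for all }z\in\overline{L_{N_0}(B_0)}. \tag{5}$$

For a tree $N$, put $D_N=\{x\mid\bar d_N(\{x\})>k\}$. By (P4), chains of length $k+1$ can be united term by term. Together with (D1), this gives

$$\bar d_N(A)>k\iff A\subseteq D_N. \tag{6}$$

In particular, $D_Nz\subseteq D_{N_z}$ for every allowed $z$, by (D2).

Let $\Lambda(N)$ consist of all pairs $(A,B)$ such that $A\in\mathcal F_N$, $B\subseteq D_N$, and

$$Az\not\subseteq D_{N_z}\quad\text{for all }z\in\overline{L_N(B)}. \tag{7}$$

Condition (7) holds for $B$ if and only if it holds for every singleton subset of $B$. It is preserved by enlarging $A$. Since $D_Nz\subseteq D_{N_z}$, it depends on $A$ only through $A\setminus D_N$. Therefore, $\Lambda(N)$ is a label of form (3).

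Property (a) holds because each of the three defining conditions passes from $(A,B,N)$ to $(Az,Bz,N_z)$. Property (c) follows from (5) and (6).

For (b), let $(A,B)\in\Lambda(N)$ with $A\ne\emptyset$. If $L_N(B)=\emptyset$, the claim holds because $A$ is served. Otherwise, (7) applies to $z=\varepsilon$, and (6) gives $\bar d_N(A)\le k<\bar d_N(B)$. The claim then follows from (D1). ∎

**Theorem 10.** *For a nonblocking DFA with $n$ states and arbitrary alphabets $\Sigma_o,\Sigma_{hi}\subseteq\Sigma$, NBC can be verified in time $|\Sigma|^{O(1)}\,2^{O(2^n/\sqrt n)}$.*

*Proof.* All union-closed families can be generated from the empty family by repeatedly adding one set and closing under union. Hence the labels can be listed within the stated time.

Keep the labels $\Lambda$ with $\Lambda e\subseteq\Lambda$ for all $e\in(\Sigma_{hi}\setminus C)\cup\{\varepsilon\}$. For $e\in C$, draw an $e$-edge from $\Lambda$ to $\Lambda'$ if $\Lambda e\subseteq\Lambda'$. If a path from $\Lambda$ to $\Lambda'$ spells $P_{hi}(z)$, then $\Lambda z\subseteq\Lambda'$.

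Call a set $\mathcal L$ of these labels *stable* if, for every $\Lambda\in\mathcal L$ and every $(A,B)\in\Lambda$ with $A\ne\emptyset$, there is a string $z$ such that

- $Az$ is marked and $Bz$ is not, and
- some path from $\Lambda$ inside $\mathcal L$ spells $P_{hi}(z)$.

The greatest stable set $\mathcal L^*$ is obtained by repeatedly deleting labels that violate this requirement. Each test is a reachability test on triples consisting of two subsets of $X$ and a label.

For $t\in Q(L)$, let $\mathcal G(t)$ be the union closure of $\{X(t')\mid P_{hi}(t')=P_{hi}(t)\}$. For $e\notin C$, we have $\mathcal G(te)=\mathcal G(t)$. For $e\in C$, the family $\mathcal G(te)$ is the union closure of

$$\{Aez\mid A\in\mathcal G(t),\ z\in(\Sigma_{hi}\setminus C)^*\}.$$

Thus a forward search lists all pairs $(X(t),\mathcal G(t))$. We claim that $G$ has a witness if and only if there are such a pair, a nonempty set $B\subseteq X(t)$, and a label $\Lambda\in\mathcal L^*$ with

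$$(X(t),B)\in\Lambda,\qquad\mathcal G(t)\times\{\emptyset\}\subseteq\Lambda. \tag{8}$$

All steps take time polynomial in $|\Sigma|$, $2^n$, and the number of labels. By Theorem 7, it remains to prove the claim.

If there is a witness, the labels $\Lambda(N)$ of Lemma 9 form a stable set by (a) and (b). Since $\mathcal G(t)\subseteq\mathcal F_{N_0}$, property (c) gives (8).

Conversely, assume (8). Let $N$ be the tree of all strings spelled by paths from $\Lambda$ inside $\mathcal L^*$. Take $(A,B')\in\Lambda$ and an allowed $z$ with $Az\ne\emptyset$. A path spelling $P_{hi}(z)$ leads to a label of $\mathcal L^*$ that contains $(Az,B'z)$. By stability, $z$ has an extension in $L_N(A)\setminus L_N(B')$. For the pairs $(X(t'),\emptyset)$, this is the first condition of Definition 6. For $(X(t),B)$, it implies the second. Hence $(t,B,N)$ is a witness. ∎

### B. The Lower Bound

We first define a device that searches a string for errors. A *program* consists of

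- an alphabet $\Delta$ with two nonempty subsets $\Delta_1$ and $\Delta_2$,
- a disjoint alphabet of instructions $\Omega=\{\mathsf{put},\mathsf{turn},\mathsf{test}_1,\dots,\mathsf{test}_q\}$, and
- a complete DFA $\mathcal R$ over $\Delta\cup\Omega$.

A *monitor* is a program together with a modulus $m$ and sets $Z_1,\dots,Z_q\subseteq\mathbb Z_m$.

A string over $\Delta\cup\Omega$ acts on a *register*, which is an initially empty subset of $\mathbb Z_m$. The instruction $\mathsf{put}$ inserts $0$, and $\mathsf{turn}$ adds $1$ to every element. The instruction $\mathsf{test}_j$ *fails* if the register meets $Z_j$. Letters of $\Delta$ have no effect. The string is *valid* if no test fails.

The monitor *flags* $w\in\Delta^*$ if $w$ is the projection of a valid string accepted by $\mathcal R$. A tree $T\subseteq\Delta^*$ is *winning* if it contains no flagged string and, for every $w\in T$ and $j\in\{1,2\}$, there is $a\in\Delta_j$ with $wa\in T$.

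The following lemma is proved in the Appendix.

**Lemma 11.** *Let $J\subseteq\{0,1\}^*$ be decidable in time $2^{O(S(\ell))}$ on inputs of length $\ell$. There is a program such that, for every input $v$ of length $\ell\ge4$, one can compute in polynomial time a monitor with this program and modulus $\ell+1$ satisfying the following.*

1. *A winning tree exists if and only if $v\in J$.*
2. *Every winning tree has at least $2^{S(\ell)}$ distinct nonempty residuals.*

We turn a monitor into a plant $G$. Its states are the states of $\mathcal R$, the *cells* $i\in\mathbb Z_m$, and eight further states

$$\mathit{src},\ \mathit{new},\ \mathit{ok},\ \mathit{bad},\ y_1,\ y_2,\ y_3,\ \mathit{end}.$$

The initial state is $\mathit{src}$. All states except $\mathit{bad},y_1,y_2,y_3$ are marked. The alphabets are

$$\Sigma_o=\Delta\cup\{\#,f\},\quad\Sigma_{hi}=\Sigma_o\cup\Omega\cup\{\kappa,\lambda,\beta_1,\beta_2,\beta_3\},\quad\Sigma=\Sigma_{hi}\cup\{h\}.$$

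Put $\Delta_3=\{\#\}$ and $\Delta_\#=\Delta\cup\{\#\}$. The plant has exactly the following transitions.

1. The only low-level transition is $\mathit{src}\xrightarrow{h}\mathit{new}$.
2. Under $\Delta\cup\Omega$, the states $\mathit{src}$ and $\mathit{ok}$ have self-loops, and the states of $\mathcal R$ move as in $\mathcal R$. Under $\mathsf{put}$, the state $\mathit{new}$ goes to cell $0$.
3. Cell $i$ goes to $i+1$ under $\mathsf{turn}$, and to $\mathit{ok}$ under $\mathsf{test}_j$ if $i\in Z_j$. It has self-loops under the remaining events of $\Delta\cup\Omega$.
4. Under $\#$, the state $\mathit{new}$ goes to the initial state of $\mathcal R$, and $\mathit{ok}$ has a self-loop. The cells, the states of $\mathcal R$, and $\mathit{src}$ go to $\mathit{src}$.
5. Under $\kappa$, the accepting states of $\mathcal R$ go to $\mathit{bad}$, and $\mathit{ok}$ has a self-loop.
6. Under $\lambda$, the state $\mathit{src}$ goes to $\mathit{ok}$, and $\mathit{new}$ goes to $\mathit{bad}$.
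7. The state $\mathit{bad}$ has self-loops under $\Delta_\#$. Under $f$, the states $\mathit{src}$, $\mathit{ok}$, and $\mathit{bad}$ go to $\mathit{end}$.
8. For $j=1,2,3$ and $a\in\Delta_j$, we have $\mathit{src}\xrightarrow{\beta_j}y_j\xrightarrow{a}\mathit{end}$.

The plant is deterministic and nonblocking. Intuitively, a supervisor can block a string only by disabling $f$ forever from some point on. The events $\beta_j$ then force it to restart the monitor and to produce a winning tree.

Let $t_0\in(\Delta_\#\cup\Omega)^*$ and $\rho\in(\Delta\cup\Omega)^*$. The set $X(t_0\#)$ consists of $\mathit{src}$, $\mathit{new}$, the initial state of $\mathcal R$, and possibly $\mathit{ok}$. While $\rho$ is read, the cells in the current set equal the register until the first failed test, which adds $\mathit{ok}$. Consequently:

**(∗)** The only state of $\mathcal R$ in $X(t_0\#\rho)$ is the one reached by $\rho$. Moreover, $\mathit{ok}\in X(t_0\#\rho)$ if and only if $\mathit{ok}\in X(t_0)$ or $\rho$ is invalid.

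Let $K_f$ consist of the strings of $Q(L_m)$ that do not contain $f$.

**Lemma 12.**

1. *If there is a winning tree, then $K_f^\uparrow$ blocks a string.*
2. *If a normal language $H\subseteq Q(L_m)$ blocks a string, then $w^{-1}\overline H\cap\Delta^*$ is a winning tree for some $w$.*

*Hence $G$ is NBC if and only if there is no winning tree.*

*Proof.* (1) Let $T$ be winning. Put $N=(T\#)^*T$ and $H=Q(L_m)\cap P_{hi}^{-1}(N)$, so that $H\subseteq K_f$. We show that every $t\in Q(L)$ with $P_{hi}(t)\in N$ belongs to $\overline H$.

If $t$ contains some $\beta_j$, then $X(t)$ is $\{\mathit{end}\}$ or $\{y_j\}$. The claim follows because every string of $N$ can be extended within $N$ by a letter of $\Delta_j$. If $t\in(\Delta_\#\cup\Omega)^*$, then $X(t)$ contains the marked state $\mathit{src}$.

Otherwise, $t=t_1et_2$ with $t_1\in(\Delta_\#\cup\Omega)^*$ and $e\in\{\kappa,\lambda\}$. We claim that $\mathit{ok}\in X(t_1e)$. This is clear if $e=\lambda$, or if $e=\kappa$ and $\mathit{ok}\in X(t_1)$. In the remaining case, $X(t_1)$ contains an accepting state of $\mathcal R$. Then $t_1=t_0\#\rho$ for a string $\rho$ accepted by $\mathcal R$. The projection of $\rho$ lies in $T$ and is not flagged, so $\rho$ is invalid, and (∗) gives $\mathit{ok}\in X(t_1)$ after all.

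Now $X(t_1e)\subseteq\{\mathit{ok},\mathit{bad}\}$, and every event other than $f$ that is defined at one of these two states is a self-loop at $\mathit{ok}$. Hence $\mathit{ok}\in X(t)$ and $t\in H$.

It follows that $H$ is normal and contains $\lambda$, so $\lambda\in K_f^\uparrow$. The string $h\lambda$ leads to $\mathit{bad}$, from which no marked state is reachable without $f$. Thus, $K_f^\uparrow$ blocks $h\lambda$.

(2) Let $H$ block $s$, and put $N=P_{hi}(\overline H)$. For $u\in N\cap\Delta_\#^*$, the string $u\beta_j$ belongs to $Q(L)$, and hence to $\overline H$ by normality. Its only marked extensions are $u\beta_ja$ with $a\in\Delta_j$. Therefore,

$$u\Delta_j\cap N\ne\emptyset\quad\text{for all }u\in N\cap\Delta_\#^*\text{ and }j=1,2,3. \tag{9}$$

The string $s$ contains neither $f$ nor any $\beta_j$. Otherwise, $X(Q(s))$ would be a singleton, and every extension of $Q(s)$ in $H$ would be the projection of a marked extension of $s$. Hence $P(s)\in\Delta_\#^*$, and $w=P(s)\#\#$ belongs to $N$ by (9). Moreover, $s\#\#$ leads to $\mathit{src}$, $\mathit{ok}$, or $\mathit{bad}$.

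Suppose that $wuf\in N$ for some $u\in\Delta_\#^*$. Then $s\#\#uf\in L_m$. The projection of this string lies in $\overline H$ by normality. It has no proper extension in $Q(L)$, so it lies in $H$, which is impossible because $s$ is blocked. Thus no string of $w^{-1}N$ contains $f$.

Let $T=w^{-1}N\cap\Delta^*$. Since $\Delta_\#^*\subseteq Q(L)$, normality gives $T=w^{-1}\overline H\cap\Delta^*$. By (9), the tree $T$ has the required branching.

Suppose that a string of $T$ is the projection of a valid string $\rho$ accepted by $\mathcal R$. Strings over $\Delta_\#$ do not reach $\mathit{ok}$, so (∗) gives $X(w\rho\kappa)=\{\mathit{bad}\}$. By normality, $w\rho\kappa$ has an extension in $H$. This extension must contain $f$, a contradiction. Hence $T$ is winning. ∎

**Theorem 13.** *There are fixed alphabets $\Sigma_o\subseteq\Sigma_{hi}\subseteq\Sigma$ and a constant $c>0$ such that the following holds for nonblocking DFAs over $\Sigma$ with exactly one transition under an event outside $\Sigma_{hi}$.*

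1. *No algorithm verifies NBC within $2^{c2^n/\sqrt n}$ steps on all such $n$-state plants for all sufficiently large $n$.*
2. *Verifying NBC is 2ExpTime-complete.*

*The same holds for deciding whether (1) is true for all specifications.*

*Proof.* Fix a language $J$ as in Lemma 11. Lemmas 11 and 12 map an input $v$ of length $\ell\geq4$, in polynomial time, to a plant that is NBC if and only if $v\notin J$. The program depends only on $J$. Hence the alphabets are fixed, and the plant has $n=\ell+b$ states for a constant $b$.

For the first claim, take $J$ from (F3). If $c$ is sufficiently small, then $c\,2^{\ell+b}/\sqrt{\ell+b}\le S(\ell)/2$ for all $\ell\ge4$. An algorithm with the stated running time would therefore decide $J$ in time $O(2^{S(\ell)})$, a contradiction.

For the second claim, take a 2ExpTime-complete language and pad it polynomially so that it is decidable in time $2^{O(S(\ell))}$. Since 2ExpTime is closed under complement, the reduction proves hardness. Membership follows from Theorem 10.

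The union of the alphabets of the two reductions serves for both claims. The last assertion follows from Lemma 5. ∎

## VI. Practical Conditions

The two inclusions of Theorem 1 are equally convenient for MOC, but they behave very differently for nonconflictingness.

If $\Sigma_{hi}\subseteq\Sigma_o$, every sublanguage of $Q(L_m)$ is normal. Applying Definition 4 to singletons shows that NBC coincides with the observer property, as in the classical theory [2]. It is therefore verifiable in polynomial time [8].

If $\Sigma_o\subseteq\Sigma_{hi}$, no comparably cheap condition is exact.

**Corollary 14.** *Every sufficient condition for NBC that is verifiable in time $2^{o(2^n/\sqrt n)}$ rejects infinitely many NBC plants from the class of Theorem 13. This applies, in particular, to conditions verifiable in polynomial space or in exponential time.*

*Proof.* Otherwise, adding a finite table of exceptions would give an algorithm contradicting Theorem 13. ∎

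Nor can NBC be established by testing all supervisors of moderate size.

**Corollary 15.** *There are fixed alphabets with $\Sigma_o\subseteq\Sigma_{hi}$ and a constant $c>0$ such that, for every sufficiently large $n$, some $n$-state plant with one hidden transition has the following properties. It is not NBC, but every normal sublanguage of $Q(L_m)$ recognized by a DFA with fewer than $2^{c2^n/\sqrt n}$ states is nonconflicting with $L_m$.*

*Proof.* Apply the reduction to $J=\{0,1\}^*$. The resulting plant has $\ell+b$ states and is not NBC. If a normal language $H$ blocks a string, then $w^{-1}\overline H\cap\Delta^*$ is a winning tree for some $w$, by Lemma 12. This tree has at least $2^{S(\ell)}$ nonempty residuals by Lemma 11. Every DFA for $H$ therefore has at least that many states. ∎

**Remark 16.** By Lemma 12, the lower bounds of Theorem 13 also apply to the single requirement that $f$ never occurs. Here the requirement is given by a one-state automaton, which is to be intersected with the high-level plant. The claim does not concern inputs that already contain a DFA for the intersection $K_f$.

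## VII. Conclusion

We determined how far the observer property can be relaxed in hierarchical synthesis of normal supervisors, and at what cost. The weakest condition guaranteeing nonconflictingness for all specifications is decidable for every choice of observable and high-level events. Its worst-case time complexity is $2^{\Theta(2^n/\sqrt n)}$, and this rate is reached already when MOC holds trivially and one transition is hidden.

The hard plants simulate Turing machines, and the results do not say how often the difficulty occurs in engineering models. It remains open how small the fixed alphabet can be, and which natural classes of plants admit an efficient exact test.

## Appendix: Proof of Lemma 11

Write $S=S(\ell)$, and note that $S\ge\ell+1$ for $\ell\ge4$. By (F2), tape compression, and the usual step counter, $J$ is accepted by a one-tape alternating machine that stays within the first $S$ cells and halts on every branch.

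We let the machine begin by running a binary counter on a separate track, so that every computation passes through at least $2^S$ distinct configurations. We further assume that every configuration has a first and a second successor, possibly equal. Halting configurations are existential and are their own successors.

A configuration is a string of $S$ *symbols* from an alphabet $\Gamma$, which consists of the tape letters and the pairs of a state and a tape letter. A symbol of the $j$-th successor is a fixed function $\varphi_j$ of the old symbol at that position and its neighbors, where a missing neighbor is replaced by a border sign. Let

$$\Delta=\Gamma\cup\{0,1\}^2\cup\{\forall_1,\forall_2,\exists_1,\exists_2\},\qquad\Delta_j=\Delta\setminus\{\forall_j\}\quad(j=1,2).$$

We call the letters of $\{0,1\}^2$ *pairs*, each with an upper and a lower bit. The last four letters are *moves*.

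Let $a_1,\dots,a_S$ be the binary strings of length $\ell$ with $\lfloor\ell/2\rfloor$ ones, in lexicographic order, and put $a_{S+1}=a_1$. These *addresses* form Sperner's antichain, so bitwise comparison of two addresses tests their equality. The *code* $[c]$ of a configuration $c$ consists of $S$ blocks. The $i$-th block is the $i$-th symbol of $c$ followed by $\ell$ pairs, whose upper bits spell $a_i$ and whose lower bits spell $a_{i+1}$.

A *transcript* is an infinite string $[c_0]\mu_1[c_1]\mu_2\cdots$ such that

- $c_0$ is the initial configuration on input $v$, and no $c_i$ is rejecting;
- $\mu_i$ is some $\forall_j$ or $\exists_j$, according to the type of $c_{i-1}$, and $c_i$ is the $j$-th successor of $c_{i-1}$.

We construct a monitor with the following property.

**(∗∗)** An infinite string over $\Delta$ has no flagged prefix if and only if it is a transcript.

In an arbitrary string, a *block* is a symbol followed by a maximal sequence of pairs, and a *row* is a maximal sequence of consecutive blocks. A block is *complete* once the letter following it has been read.

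The program guesses one of six kinds of errors and flags the prefix at which it has confirmed the error. We describe it as a nondeterministic finite automaton independent of $v$, and we obtain $\mathcal R$ by determinization.

For errors 2–5, the program executes $\mathsf{put}$ exactly once. The register is then a counter modulo $\ell+1$, incremented by $\mathsf{turn}$. A test with the set $\mathbb Z_{\ell+1}\setminus Y$ *asserts* that the counter belongs to $Y$.

1. *Format.* Without using instructions, the program detects a violation of any of the following rules.
   - The string begins with a symbol, and every move is followed by a symbol.
   - No symbol contains a rejecting state. Every move agrees with the type of the states occurring in the preceding row.
   - In the first row, all symbols after a blank are blank.
   - For a complete block with upper track $a$ and lower track $a'$: if the block is the first of its row, then $a\in0^*1^*$; the block is followed by a move if and only if $a\in1^*0^*$; and if $a\notin1^*0^*$, then $a\in p01^+0^*$ and $a'\in p10^*1^*$ for some $p$.

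2. *Length.* The program counts the pairs of a block. It either asserts the value $\ell$ and reads one more pair, or asserts a value different from $\ell$ and reads a letter that is not a pair. This succeeds exactly for blocks that do not have $\ell$ pairs, including infinite blocks.

3. *Weight.* The program counts the ones on the upper track of a complete block and asserts a value different from $\lfloor\ell/2\rfloor$.

4. *Copy.* The program starts the counter after some pair. It counts the subsequent pairs and symbols up to and including a pair of the next block, and asserts the value $0$. It flags if the lower bit of the first pair differs from the upper bit of the second. If both blocks have $\ell$ pairs and the chosen positions are $i$ and $i'$, the count is $\ell+1+i'-i$. The assertion then holds exactly when $i=i'$.

5. *Input.* Let $\xi_0,\dots,\xi_\ell$ be the first $\ell+1$ symbols of $c_0$, of which only $\xi_\ell$ is blank. The program chooses a symbol $\gamma$ of the first row with no blank before it. It asserts that the number of earlier symbols belongs to $\{i\mid\xi_i\ne\gamma\}$.

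6. *Step.* The program chooses a block $b$ and a block $b'$ of the next row. It remembers the symbols of $b$ and of its neighbors in the row, and the index $j$ of the intervening move.
   - At each pair of $b$, it executes $\mathsf{put}$ if the upper bit is $1$, and then it executes $\mathsf{turn}$ in either case. After $b$, it executes one more $\mathsf{turn}$.
   - At each pair of $b'$, it tests the set $\{0\}$ if the upper bit is $0$, and then it executes $\mathsf{turn}$ in either case.
   - When $b'$ is complete, it flags if the symbol of $b'$ differs from the value of $\varphi_j$ on the remembered symbols.

Consider error 6 for two blocks with $\ell$ pairs. The element inserted at position $i$ of $b$ has value $i'-i$ modulo $\ell+1$ at position $i'$ of $b'$. The run is therefore valid exactly when the upper track of $b$ is bitwise at most that of $b'$. For two addresses, this means equality.

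The number of test instructions is independent of $v$, and their sets are computable from $v$ in polynomial time.

We verify (∗∗). A transcript contains none of the errors. Conversely, consider an infinite string with no flagged prefix. By the absence of errors 1–4, it is a sequence of blocks, possibly separated by single moves. Both tracks of every block are addresses, and each lower track equals the next upper track.

The lexicographic successor of an address $p01^i0^j$ with $i\ge1$ is $p10^{j+1}1^{i-1}$, which is the only address in $p10^*1^*$. By the format rules, every row therefore lists $a_1,\dots,a_S$ in this order and is followed by a move. The absence of error 5, together with the rule for blanks, shows that the first row is $[c_0]$. The absence of error 6 shows inductively that every further row codes the indicated successor. The remaining format rules make the string a transcript, which proves (∗∗).

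If $v\in J$, take an accepting computation tree. The finite prefixes of the transcripts of its branches form a winning tree. Indeed, each prefix continues either by a letter other than $\forall_1$ and $\forall_2$, or by both of these letters.

Conversely, every string of a winning tree lies on an infinite branch, which is a transcript by (∗∗). After the code of a universal configuration, only $\forall_1$ and $\forall_2$ can follow, and the branching requirement forces both. The tree thus contains a computation tree without a rejecting configuration. Since all computations halt, $v\in J$. This proves the first claim.

For the second claim, fix an infinite branch of a winning tree. In the residual taken just before $[c_i]$, every infinite branch begins with $[c_i]$. Distinct configurations therefore give distinct nonempty residuals, and the branch contains at least $2^S$ distinct configurations. ∎
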